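# Doubly Logarithmically Many Objective Evaluations Are Necessary and Sufficient for Efficient Randomized Descent under Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data science problems such as estimating equations, derivatives are cheap and objective values are expensive. We determine how many objective evaluations a randomized method needs to return a point whose gradient norm is at most $\epsilon\le 1/2$ and whose objective value does not exceed the initial one. Let $L\ge1$ bound a local Lipschitz rank of the gradient, and let $\Delta\ge1$ bound the initial optimality gap. Neither is known. We give a method that succeeds with probability one on every objective that is bounded below and has a locally Lipschitz gradient. In expectation, it uses $O(L\Delta/\epsilon^2)$ gradient evaluations and
$$\log_2\Big(1+\frac{\log L}{\log(1/\epsilon)}\Big)+O(1)$$
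objective evaluations. We then prove that this count is optimal up to an additive constant among randomized methods with this gradient complexity, even for globally smooth functions of one variable. Both results extend to methods of order $q$ on objectives with a locally Lipschitz $q$th derivative, and to derivative budgets equal to the $p$th power of the optimal one. The base $2$ then becomes $p(1+1/q)$.

## 1. Introduction

Objective values make optimization methods reliable, but they can be the most expensive thing a method asks for. In quasi-likelihood models and generalized estimating equations, the gradient is an explicit formula while the objective is a path integral [10, 13]. The objective still matters, because a root of the estimating equation can be far worse than the starting point [10, §6].

Existing methods sit near two extremes. Some never evaluate the objective (weighted gradient-norm damping [14]; objective-function-free regularization [7]). Varner and Patel [11] show that many methods of this kind have diverging optimality gaps when the gradient is only locally Lipschitz. Others evaluate the objective at every iteration (backtracking [1]; adaptive regularization [2, 4]). These guarantee descent, but use at least as many objective values as derivatives.

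Intermediate methods evaluate the objective only when a test on the iterates is triggered [8, 10, 12]. The method of [10] keeps the optimality gap bounded in this way. However, it evaluates the objective at least once in every block of a fixed number of steps, and [10] gives no complexity bound. A simpler device is to guess the Lipschitz rank $L$, check the end point of a run, and double the guess after a failure (see [9] for guess-and-check schemes). This takes $O(1+\log L)$ objective evaluations.

*These methods leave open how economical with objective evaluations a reliable and efficient method can be.* We answer this question for randomized methods, up to an additive constant. Suppose the objective is bounded below and its $q$th derivative is locally Lipschitz. Let $L,\Delta\ge1$ be the unknown bounds defined in Section 2, let $\epsilon\le1/2$, and let $p\ge1$. Put
$$N=L^{1/q}\Delta\,\epsilon^{-(1+1/q)},\qquad \beta=p\,(1+1/q),\qquad \Lambda=\log_\beta\Big(1+\frac{\log L}{\log(1/\epsilon)}\Big).\tag{1.1}$$
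In high dimension, order $N$ evaluations are necessary to find a point with gradient norm at most $\epsilon$, even for randomized methods that know $L$ and $\Delta$ [3]. So $p=1$ corresponds to the optimal budget. We prove the following.

1. One method, knowing neither $L$ nor $\Delta$, almost surely returns such a point with objective value at most the initial one. In expectation, it uses $O(N^p)$ derivative evaluations and $\Lambda+O(1)$ objective evaluations (Theorem 3.4).
2. Every randomized method that almost surely succeeds within this derivative budget needs $\Lambda-O(1)$ expected objective evaluations in the worst case. A corresponding bound holds for methods that may fail (Theorem 4.3).

In particular, if the Lipschitz rank grows polynomially with the distance from the starting point, the expected number of objective evaluations stays bounded as $\epsilon\to0$ (Section 5).

The idea is easiest to state for $p=q=1$. Before evaluating the objective, we audit the path of iterates by sampling the gradient at random points along it. If the path only appears to descend, smoothness forces a visible discrepancy on a fraction of order at least $N^{-1/2}$ of some initial part. Suppose a path passes an audit of size $m$ and then fails the objective test. This is evidence that $N\gtrsim m^2$, so an audit of size nearly $m^2$ has become affordable. Each failed objective test therefore squares our estimate of the difficulty.

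Several ingredients have precedents. Sampling a gradient at a random point of a step is used in nonsmooth optimization [16]. The closest work is that of Chewi, Bubeck and Salim [6], who treat univariate functions with known smoothness. They show that a rise in the objective must occupy a set of noticeable measure, and they hide one rise at a random location to obtain a lower bound. Lemma 3.2 extends the first argument to paths and higher orders, and Section 4 nests copies of the second construction. Doubly logarithmic schedules also appear in bandit problems with few switches [5]. Recent work studies related questions: budgets of function values in convex optimization [17], trade-offs between gradients and Hessians [15], and the computational complexity of stationarity without the objective [18].

## 2. Problem Formulation

Fix an integer $q\ge1$. We consider objectives $F:\mathbb R^n\to\mathbb R$, with gradient $\dot F$, that satisfy two assumptions.

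**Assumption 1.** $F$ is bounded below.

**Assumption 2.** $F$ is $q$ times differentiable, and $\nabla^qF$ is locally Lipschitz continuous.

For $q=1$ these are the assumptions of [10]. Vectors carry the Euclidean norm, and multilinear forms carry the operator norm. Given $\theta_0$ and $\epsilon\in(0,1/2]$, we seek $\theta$ with
$$\|\dot F(\theta)\|\le\epsilon\quad\text{and}\quad F(\theta)\le F(\theta_0).\tag{2.1}$$
A *derivative evaluation* returns $\dot F,\dots,\nabla^qF$ at one point. An *objective evaluation* returns $F$ at one point. We count these two costs separately and do not count arithmetic.

To measure the difficulty of an instance, let
$$\Omega=\{\theta: F(\theta)+(\epsilon/8)\|\theta-\theta_0\|\le F(\theta_0)\}.$$

**Definition 2.1.** A pair $(L,\Delta)$ is *admissible* if $L,\Delta\ge1$, $F(\theta_0)-\inf F\le\Delta$, and $\nabla^qF$ is $L$-Lipschitz on the closed unit ball around each point of $\Omega$.

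The set $\Omega$ lies within distance $8\Delta/\epsilon$ of $\theta_0$. Hence admissible pairs exist under Assumptions 1 and 2, even if the level sets are unbounded. The condition $L,\Delta\ge1$ fixes the units, much as an initial step size does in backtracking.

> The pair $(L,\Delta)$ appears only in the analysis. It is not an input to our method.

Throughout, $p\ge1$ is fixed, $a=1+1/q$, and $N,\beta,\Lambda$ are as in (1.1). Constants in $O(\cdot)$ depend only on $p$ and $q$ unless stated otherwise.

## 3. Our General Method

Section 3.1 describes the method, and Section 3.2 bounds its two costs.

### 3.1. Our Method

Each pass of the outer loop builds a polygonal path $\psi_0=\theta_0,\psi_1,\dots,\psi_J$ with steps $d_j=\psi_{j+1}-\psi_j$. Write $s_j=\sum_{i<j}\|d_i\|$ for the arc length up to $\psi_j$. Our descent condition is
$$F(\psi_j)\le F(\theta_0)-(\epsilon/8)\,s_j.\tag{3.1}$$

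**Algorithm 1.** The inputs are $\theta_0,\epsilon,p,q$ and the two oracles.

1. If $\|\dot F(\theta_0)\|\le\epsilon$, return $\theta_0$. Otherwise evaluate $F(\theta_0)$ and set $k=0$.
2. (Outer loop.) For $r=0,1,2,\dots$, set $h=2^{-r}\epsilon^{1/q}$ and $\psi_0=\theta_0$, and run the inner loop.
3. (Inner loop.) For $J=1,2,\dots$, set $d_{J-1}=\mathrm{Step}(\psi_{J-1},h)$ and evaluate the derivatives at $\psi_J=\psi_{J-1}+d_{J-1}$. Then apply the first of the following cases that holds, if any.
   - (a) If $\|\dot F(\psi_J)\|\le\epsilon$, run the *final audit* $\mathrm{Audit}(m_k)$. If it fails, exit the inner loop. If it passes, evaluate $F(\psi_J)$. Return $\psi_J$ if it satisfies (3.1). Otherwise increase $k$ by one and exit the inner loop.
   - (b) If $\|d_{J-1}\|<h$, exit the inner loop.
   - (c) If $J=2^i$ for an integer $i\ge0$, run the *interim audit* $\mathrm{Audit}(2^i/(i+1))$. Exit the inner loop if it fails.

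We now specify the three components.

**Step.** Let $T_j(d)=\sum_{i=1}^q\nabla^iF(\psi_j)[d]^i/i!$. This model contains no objective value. The step routine may be stateful, and we require only the following.

**Property 1.** The step satisfies $0<\|d_j\|\le h$ and $T_j(d_j)\le-(\epsilon/2)\|d_j\|$. If $\|d_j\|<h$, then $\|\nabla T_j(d_j)\|\le3\epsilon/4$.

The routine is called only when $\|\dot F(\psi_j)\|>\epsilon$. The minimum of $T_j(d)+(\epsilon/2)\|d\|$ over $\|d\|\le h$ is then negative, and an interior minimizer has $\|\nabla T_j\|=\epsilon/2$. So a valid step always exists. For $q=1$, any step of length $h$ within $60^\circ$ of the negative gradient is valid. By cases (a) and (b), all steps of a path except possibly the last have length $h$.

**Audit.** Let $\gamma_j=d_j/\|d_j\|$. At arc length $s_j+t$, where $0\le t<\|d_j\|$, define the residual
$$e(s_j+t)=\big(\dot F(\psi_j+t\gamma_j)-\nabla T_j(t\gamma_j)\big)^\intercal\gamma_j.$$
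For each $i=0,\dots,\lfloor\log_2J\rfloor$, $\mathrm{Audit}(m)$ draws $\lceil m\rceil$ fresh independent uniform positions in $[0,2^{-i}s_J]$. It passes if $|e|\le\tau$ at all of them, where
$$\tau=\frac{\epsilon}{2(2q)^q}\le\frac\epsilon4.$$
An audit costs at most $\lceil m\rceil(1+\log_2J)$ gradient evaluations.

**Audit sizes.** The final audits use the increasing sequence
$$m_k=\epsilon^{-(\beta^k+\beta^{k/2})/2},\qquad k\ge0.$$
Here $m_0=1/\epsilon\ge2$. The second term in the exponent keeps $m_{k+1}$ slightly below $m_k^\beta$. Indeed, let $c=(\beta-\sqrt\beta)/2>0$. Since $\log_2(1/\epsilon)\ge1$,
$$\log_2m_{k+1}=\beta\log_2m_k-c\,\beta^{k/2}\log_2(1/\epsilon)\le\beta\log_2m_k-c\sqrt{\log_2m_k}.$$
Because $2^{c\sqrt x}$ outgrows every power of $x$, it follows that
$$m_{k+1}\log_2m_{k+1}=O\big(m_k^\beta/(\log_2m_k)^{\beta+1}\big),\tag{3.2}$$
uniformly in $k$ and $\epsilon$.

### 3.2. Global Complexity Analysis

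In this subsection, Assumptions 1 and 2 and Property 1 hold, and $(L,\Delta)$ is admissible. Call a path *faulty* if one of its vertices violates (3.1). A path longer than $8\Delta/\epsilon$ is necessarily faulty. The analysis has three steps.

1. *Detecting faulty paths.* A faulty path is exponentially unlikely to pass a large audit.
2. *Bounding the passes.* There are $O(\log N)$ passes, with $O(N)$ expected steps in total.
3. *Counting evaluations.* Objective tests rarely fail once the audit size is large, and the audit size rarely exceeds the budget.

**Detecting faulty paths.** We first show that a smooth residual that is rarely large has a small integral.

**Lemma 3.1.** *Let $g\in C^{q-1}[0,\lambda]$. Suppose $g^{(q-1)}$ is $L$-Lipschitz and $g(0)=\dots=g^{(q-1)}(0)=0$. Let $b$ be the measure of $\{t:|g(t)|>\tau\}$. Then*
$$\int_0^\lambda|g|\le\frac\epsilon4\lambda+2Lb^{q+1}.$$

*Proof.* Outside a set of measure $b$, we have $|g|\le\tau\le\epsilon/4$. So we may assume $b>0$, and it suffices to prove $|g(t)|\le\epsilon/4+2Lb^q$ for every $t$.

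If $\lambda\le2b$, Taylor's theorem gives $|g(t)|\le L(2b)^q/q!\le2Lb^q$.

Otherwise, choose a closed interval $I\subset[0,\lambda]$ of length $2b$ containing $t$. The closed set $G=I\cap\{|g|\le\tau\}$ has measure at least $b$. Let $t_1=\min G$, and let $t_{i+1}$ be the least point of $G$ that is at least $t_i+b/q$. This produces at least $q$ points, since fewer than $q$ intervals of length $b/q$ cannot cover $G$.

Interpolate $g$ at $t_1,\dots,t_q$. Each Lagrange basis polynomial is at most $(2q)^{q-1}$ in absolute value on $I$. The interpolation error at $t$ is at most $(L/q!)\prod_i|t-t_i|$. Hence
$$|g(t)|\le q(2q)^{q-1}\tau+L(2b)^q/q!\le\epsilon/4+2Lb^q.\qquad\square$$

Let $b_j$ be the measure of the positions on step $j$ at which $|e|>\tau$. If $\psi_j$ satisfies (3.1), then $\psi_j\in\Omega$. Since $h\le1$, Lemma 3.1 applies to the residual on that step. The change in $F$ over the step equals $T_j(d_j)$ plus the integral of the residual. So Property 1 gives
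$$F(\psi_{j+1})-F(\psi_j)\le-\frac\epsilon4\|d_j\|+2Lb_j^{q+1}\quad\text{whenever }\psi_j\text{ satisfies (3.1)}.\tag{3.3}$$

**Lemma 3.2.** *Let $M=32\min\{L,N^{1/a}\}$. Conditionally on the past, a faulty path passes $\mathrm{Audit}(m)$ with probability at most $\exp(-m/M)$.*

*Proof.* Let $\psi_{j_*}$ be the first vertex that violates (3.1). Put $s=s_{j_*}$ and $B=\sum_{j<j_*}b_j$. The preceding vertex satisfies (3.1), so $s\le8\Delta/\epsilon+1\le9\Delta/\epsilon$. Summing (3.3) over $j<j_*$ gives
$$\sum_{j<j_*}b_j^{q+1}>\frac{\epsilon s}{16L}.$$

We bound the left side in two ways. It is at most $h^qB\le\epsilon B$, so $B/s>1/(16L)$. It is also at most $B^{q+1}$, so
$$\Big(\frac Bs\Big)^{q+1}>\frac{\epsilon}{16Ls^q}\ge\frac{\epsilon^{q+1}}{16\cdot9^qL\Delta^q}\ge\frac1{16^{q+1}N^q}.$$
Together these give $B/s>2/M$.

Either $j_*=J$ or $s\ge h$. In both cases $s_J/s\le J$. The audit therefore samples from an interval $[0,t]$ with $s\le t<2s$. Each of those samples finds $|e|>\tau$ with probability at least $B/t>1/M$. All of them miss with probability at most $(1-1/M)^m$. $\square$

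The proof uses nothing about the path after its first fault. That part may be very long and may cross regions where the Lipschitz rank is far larger than $L$. This is why the audit samples initial parts of every scale.

**Bounding the passes.** Let $R=1+\lceil\log_2(4qL^{1/q})\rceil$. Then $2^R\le16qL^{1/q}$ and $R=O(\log N)$. Let $J_r$ be the number of steps in pass $r$, with $J_r=0$ if that pass does not occur.

**Lemma 3.3.** *Algorithm 1 makes at most $R$ passes, and $\mathbb E\sum_rJ_r=O(N)$. In particular, it returns a point almost surely.*

*Proof.* Suppose pass $r=R-1$ is reached. Its radius satisfies $Lh^q\le\epsilon/(4q)^q\le\tau$. If $\psi_j$ satisfies (3.1), Taylor's theorem gives
$$\|\dot F(\psi_j+d)-\nabla T_j(d)\|\le Lh^q/q!\le\tau\qquad\text{for }\|d\|\le h.$$
Thus $b_j=0$, and $\psi_{j+1}$ satisfies (3.1) by (3.3). By induction, the path is never faulty and every audit passes. A step shorter than $h$ ends at a point with gradient norm at most $3\epsilon/4+\tau\le\epsilon$, so case (b) never applies. The path has length at most $8\Delta/\epsilon$, so the pass ends, and it can only end by returning a point.

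Now consider any pass $r<R$, with radius $h$. We have
$$J_r\le1+\sum_{i\ge0}2^i\,\mathbf 1\{J_r>2^i\}.$$
The terms with $2^ih\le8\Delta/\epsilon$ sum to at most $16\Delta/(\epsilon h)$. For any other $i$, the event $J_r>2^i$ requires a faulty path to pass the interim audit at $J=2^i$. By Lemma 3.2,
$$\mathbb EJ_r\le1+16\cdot2^r\Delta\epsilon^{-a}+\sum_{i\ge0}2^i\exp\Big(-\frac{2^i}{(i+1)M}\Big).$$

In the last sum, the terms with $2^i>M^2$ are at most $2^i\exp(-2^{i/2}/(i+1))$, so they total $O(1)$. For the remaining terms, $i+1\le3\log_2M$. Comparison with an integral gives $\sum_i2^i\exp(-2^i/y)\le2y$ for $y>0$, so these terms total $O(M\log M)$. Summing over $r<R$,
$$\mathbb E\sum_rJ_r=O\big(2^R\Delta\epsilon^{-a}+RM\log M\big)=O\big(N+N^{1/a}\log^2N\big)=O(N).\qquad\square$$

**Counting evaluations.** We can now prove the upper bound.

**Theorem 3.4.** *Suppose Assumptions 1 and 2 and Property 1 hold, $\epsilon\in(0,1/2]$, and $(L,\Delta)$ is admissible. Then Algorithm 1 has the following properties.*

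1. *It stops almost surely, and its output always satisfies (2.1).*
2. *Its expected number of objective evaluations is at most $\Lambda+O(1)$. For every integer $i$ with $\beta^i\ge4$, it uses more than $\lceil\Lambda\rceil+i+2$ of them with probability at most $512q\cdot2^{-\beta^i/2}$.*
3. *Its expected number of derivative evaluations is $O(N^p)$.*

*Proof.* Part 1 follows from Lemma 3.3 and the tests made before returning.

Let $\kappa$ be the final value of $k$, so that there are at most $\kappa+2$ objective evaluations. Let $\mu=m_{\kappa-1}$ if $\kappa\ge1$, and $\mu=0$ otherwise. If $\mu\ge t>0$, then in some pass a faulty path passed a final audit of size at least $t$. There are at most $R$ passes, each with at most one final audit. By Lemma 3.2,
$$\mathbb P(\mu\ge t)\le R\exp(-t/M).\tag{3.4}$$

For part 2, let $k=\lceil\Lambda\rceil+i$ with $\beta^i\ge4$. Since $\epsilon^{-\beta^\Lambda}=L/\epsilon$,
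$$m_k\ge(L/\epsilon)^{\beta^i/2}\ge L^2\,2^{\beta^i/2}.$$
Also $RM\le16qL\cdot32L$. Using (3.4) and $\exp(-x)\le1/x$,
$$\mathbb P(\kappa>k)\le RM/m_k\le512q\cdot2^{-\beta^i/2}.$$
Summing these tail bounds gives $\mathbb E\kappa\le\Lambda+O(1)$.

For part 3, the interim audit at $J=2^i$ costs at most $2^{i+1}$. So the interim audits of pass $r$ cost at most $4J_r$. Since $\log_2J\le\log_2m+J/m$, a final audit of size $m\ge2$ costs at most $2J+4m\log_2m$. The total number of derivative evaluations is therefore at most
$$1+7\sum_rJ_r+4R\,m_\kappa\log_2m_\kappa.$$
Lemma 3.3 handles the sum. For the last term there are three cases.

- If $\kappa=0$, then $m_\kappa=1/\epsilon\le N^{1/a}$, and the term is $O(N^{1/a}\log^2N)=O(N)$.
- If $\kappa\ge1$ and $\mu\le N^{1/(2a)}$, then (3.2) bounds it by $O(RN^{p/2})=O(N^p)$.
- If $\mu>N^{1/(2a)}$, then (3.2) bounds it by $O(R\mu^\beta/(\log N)^{\beta+1})$.

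By (3.4), $\mathbb P(\mu\ge xMR)\le R\exp(-xR)\le\exp(-x)$ for $x\ge1$. Hence
$$\mathbb E\mu^\beta=O\big((MR)^\beta\big)=O(N^pR^\beta).$$
Since $R=O(\log N)$, the third case also contributes $O(N^p)$ in expectation. $\square$

## 4. A Matching Lower Bound

We now allow arbitrary randomized methods. A method may query any points in any order, and a derivative evaluation may return the derivatives of all positive orders. We also weaken the goal. A run *succeeds* if it outputs $\theta$ with
$$\|\dot F(\theta)\|\le\epsilon\quad\text{and}\quad F(\theta)\le F(\theta_0)+1.\tag{4.1}$$

Fix $n\ge1$ and $\epsilon\in(0,1/2]$, and take $\theta_0=0$. For $L\ge1$, let $\mathcal G(L)$ be the class of $C^\infty$ functions on $\mathbb R^n$ for which $\nabla^qF$ is globally $L$-Lipschitz and $F(0)-\inf F\le1$. The pair $(L,1)$ is admissible for all of them.

Let $\varphi:[1,\infty)\to[0,\infty)$ be any function. It will bound the expected number of derivative evaluations on $\mathcal G(L)$.

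### 4.1. Construction

We build a sequence of random functions. Each one lifts all solutions of its predecessor onto a narrow plateau. The edges of the plateau are too thin to be found within the predecessor's derivative budget. The plateaus shrink quickly, so one objective value is unlikely to reveal more than one of them.

Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. For a constant $c_0=c_0(q)\ge1$ chosen below, define
$$\ell_j=4^{-j^2},\qquad w_0=\frac\epsilon2,\qquad L_j=c_0\Big(\frac\epsilon{w_j}\Big)^{q+1},\qquad w_{j+1}=\min\Big\{\frac{w_j}2,\ \frac{\ell_{j+2}}{1+\varphi(L_j)}\Big\}.\tag{4.2}$$
Then $w_j\le\ell_{j+1}$ and $1\le L_0\le L_1\le\cdots$.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Set $x_0=1$ and $x_j=x_{j-1}-\ell_jU_j$, so that every $x_j$ is positive. Define
$$f_0(x)=-x+2\int_0^xS(t-2)\,dt+6S\Big(\frac{x-1}{w_0}\Big),$$
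$$f_j(x)=f_{j-1}(x)+6S\Big(\frac{x-x_j}{w_j}\Big)-6S\Big(\frac{x-x_j-2\ell_j}{w_j}\Big),\qquad j\ge1.$$
We call $f_j-f_{j-1}$ *plateau $j$*. It is nonnegative and is supported in $[x_j,x_j+3\ell_j]$. It is locally constant outside its two *edges*, which are $W_j=[x_j,x_j+w_j]$ and $W_j+2\ell_j$. We also put $W_0=[1,1+w_0]$.

Finally, let $F_j(\theta)=\frac12f_j(4\epsilon\theta^{(1)})$, where $\theta^{(1)}$ is the first coordinate. We describe queries and outputs by their position $x=4\epsilon\theta^{(1)}$.

**Lemma 4.1.** *For a suitable $c_0(q)$, every realization of $F_j$ belongs to $\mathcal G(L_j)$. Every point satisfying (4.1) for $F_j$ has its position in $W_j$.*

*Proof.* We claim that
$$f_j\ge-2\ \text{ on }\mathbb R,\qquad f_j(x)=-x\ \text{ for }x\le x_j,\qquad f_j(x)\ge3\ \text{ for }x\ge x_j+w_j.$$
For $j=0$, the first two terms of $f_0$ sum to at least $\max\{-x,-3\}$, and the claim follows. For $j\ge1$, plateau $j$ is nonnegative, vanishes to the left of $x_j$, and equals $6$ on $[x_j+w_j,x_j+2\ell_j]$. Moreover,
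$$x_j+2\ell_j\ge x_{j-1}+\ell_j\ge x_{j-1}+w_{j-1}.$$
So the claim passes from $j-1$ to $j$.

It follows that $F_j(0)=0$ and $F_j\ge-1$. Condition (4.1) reads $|f_j'(x)|\le1/2$ and $f_j(x)\le2$, which forces $x\in W_j$. Since the widths $w_i$ at least halve at each step,
$$\|f_j^{(q+1)}\|_\infty\le2\|S^{(q)}\|_\infty+24\|S^{(q+1)}\|_\infty\,w_j^{-(q+1)}.$$
Multiplying by $(4\epsilon)^{q+1}/2$ gives a Lipschitz bound of the form $L_j$. $\square$

### 4.2. Analysis

**Lemma 4.2.** *Let $K\ge0$ be an integer. Suppose that, for each $j<K$, a method uses at most $\varphi(L_j)$ derivative evaluations in expectation on every member of $\mathcal G(L_j)$. Let $V$ be its number of objective evaluations on the random function $F_K$. Then there is a random integer $D\ge0$, with $\mathbb ED<1/5$, such that $V\ge K-D$ whenever the run on $F_K$ succeeds.*

*Proof.* For $0\le j\le K$, define the zone
$$Z_j=[x_j-3\ell_{j+1},\ x_j+3\ell_{j+1}].$$
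The zones are nested, and $W_j\subset Z_j$. Since $\sum_{i>j}\ell_i\le2\ell_{j+1}$, the zone $Z_j$ contains the support of every plateau $i>j$. Thus $f_K=f_j$ outside $Z_j$.

For $j<K$, let $E_j$ be the union of the edges of plateaus $j+1,\dots,K$. It contains $W_K$ and has measure at most $4w_{j+1}$. Outside $E_j$, all derivatives of positive order of $f_K$ and $f_j$ agree.

Run the method on each of $F_0,\dots,F_K$ with the same random seed. Call $j<K$ *bad* if the run on $F_j$ does at least one of the following:

- it places a derivative query or its output in $E_j$;
- it places one of its first $j+1$ objective queries in $Z_{j+1}$.

Let $D$ be the number of bad indices.

*Bad indices are rare.* Condition on the seed and on all $U_i$ with $i\ne j+1$. This fixes the run on $F_j$. The sets $E_j$ and $Z_{j+1}$ are then fixed sets translated by $-\ell_{j+1}U_{j+1}$. They contain a given point with probability at most $4w_{j+1}/\ell_{j+1}$ and $6\ell_{j+2}/\ell_{j+1}$, respectively. Take a union bound over the queries and then take expectations. By Lemma 4.1 and (4.2),
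$$\mathbb P(j\text{ is bad})\le\big(1+\varphi(L_j)\big)\frac{4w_{j+1}}{\ell_{j+1}}+(j+1)\frac{6\ell_{j+2}}{\ell_{j+1}}\le(6j+10)\,4^{-2j-3}.$$
These bounds sum to less than $1/5$.

*Each other index costs an objective evaluation.* Suppose the run on $F_K$ succeeds and $V<\infty$. Let $y_1,\dots,y_V$ be its objective queries, and let $y_{V+1}\in W_K$ be its output. Let $\nu_j$ be the first index $i$ with $y_i\in Z_j$. Then
$$1\le\nu_0\le\nu_1\le\dots\le\nu_K\le V+1.$$
We claim that
$$\nu_{j+1}\ge\min\{\nu_j+1,\ j+2\}\quad\text{if }j\text{ is not bad}.\tag{4.3}$$

Suppose $j$ is not bad. The runs on $F_j$ and $F_K$ coincide up to and including the choice of $y_{\nu_j}$. This follows by induction on the queries: derivative queries avoid $E_j$, and earlier objective queries avoid $Z_j$, so both runs receive the same answers.

The point $y_{\nu_j}$ cannot be the output, because the output lies in $W_K\subset E_j$. So it is objective query number $\nu_j$ of the run on $F_j$. If $\nu_j\le j+1$, it lies outside $Z_{j+1}$, and hence $\nu_{j+1}>\nu_j$. Otherwise $\nu_{j+1}\ge\nu_j\ge j+2$. This proves (4.3).

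By (4.3) and induction, $\nu_j$ is at least $j+1$ minus the number of bad indices below $j$. Taking $j=K$ gives $V+1\ge K+1-D$. $\square$

**Theorem 4.3.** *For every $A\ge1$ there is a constant $c=c(p,q,A)$ with the following property. Let $n\ge1$, $\epsilon\in(0,1/2]$ and $L\ge1$. Suppose that, for every $L'\in[1,L]$ and every $F\in\mathcal G(L')$, a randomized method uses at most*
$$A\big((L')^{1/q}\epsilon^{-a}\big)^p$$
*derivative evaluations in expectation. Then:*

1. *For some $F\in\mathcal G(L)$, the probability that it succeeds with fewer than $\Lambda-c$ objective evaluations is less than $1/5$.*
2. *If it succeeds almost surely on all of $\mathcal G(L)$, then for some $F\in\mathcal G(L)$ it uses at least $\Lambda-c$ objective evaluations in expectation.*

*Proof.* Take $\varphi$ to be the stated budget, so that $\varphi(L_j)=Ac_0^{p/q}w_j^{-\beta}$. Below, $c_1,c_2,c_3$ depend only on $p,q,A$. By (4.2), $u_j=\log_2(1/w_j)$ satisfies
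$$u_{j+1}\le\beta u_j+2(j+2)^2+c_1.$$
Dividing by $\beta^{j+1}$ and summing gives $u_j\le\beta^j(u_0+c_2)$. Since $u_0=1+\log_2(1/\epsilon)$ and $\epsilon\le1/2$, there is $c_3\ge1$ such that
$$\log L_j\le c_3\,\beta^j\log(1/\epsilon)\qquad\text{for all }j.$$

Put $c=2+\log_\beta(2c_3)$ and $z=\log L/\log(1/\epsilon)$. If $z<c_3$, then $\Lambda<c$ and there is nothing to prove. Otherwise let $K=\lfloor\log_\beta(z/c_3)\rfloor$. Then $L_K\le L$ and $K\ge\Lambda-c+1$.

By Lemma 4.2, the probability of succeeding on $F_K$ with $V<K$ is at most $\mathbb ED<1/5$. If success is almost sure, then $\mathbb EV\ge K-1/5$. Both statements average over realizations of $F_K$, all of which lie in $\mathcal G(L)$. So each holds for some realization. $\square$

The method in Theorem 4.3 may know $\Delta=1$ and the upper bound $L$. The theorem requires it to be efficient also when the true rank is smaller. Some such requirement is needed, since a valid upper bound on the rank gives a safe step length without any objective evaluation.

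Enlarging the derivative budget cannot remove the dependence on $L$.

**Corollary 4.4.** *Fix $\epsilon\in(0,1/2]$. Suppose a method's expected number of derivative evaluations is bounded on $\mathcal G(L)$ for each $L\ge1$. If the method never makes more than a fixed number $V_0$ of objective evaluations, then it succeeds with probability less than $1/5$ on some member of $\bigcup_L\mathcal G(L)$.*

*Proof.* Let $\varphi(L)$ be the bound on $\mathcal G(L)$, and apply Lemma 4.2 with $K=V_0+1$. $\square$

## 5. Consequences for Data Science Problems

For a fixed objective, the admissible $L$ can increase as $\epsilon$ decreases, because $\Omega$ grows. Let $\rho(t)$ be the Lipschitz rank of $\nabla^qF$ on the ball of radius $t$ around $\theta_0$.

**Corollary 5.1.** *Fix $\theta_0$ and an objective satisfying Assumptions 1 and 2. Let $V_\epsilon$ be the number of objective evaluations made by Algorithm 1, with steps satisfying Property 1.*

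1. *If $\{F\le F(\theta_0)\}$ is bounded, or $\nabla^qF$ is globally Lipschitz, then $\mathbb P(V_\epsilon>2)\le C\exp(-c/\epsilon)$ for constants $c,C>0$ independent of $\epsilon$.*
2. *If $\rho(t)\le C(1+t)^\sigma$ for some $C,\sigma\ge0$, then $\limsup_{\epsilon\to0}\mathbb EV_\epsilon\le\log_\beta(1+\sigma)+O(1)$.*
3. *If $\rho(t)\le C\exp(Ct)$ for some $C>0$, then $\mathbb EV_\epsilon\le\log_\beta(1/\epsilon)+O(1)$ for all sufficiently small $\epsilon$.*

*Proof.* In case 1, one value of $L$ is admissible for all $\epsilon$. Apply (3.4) with $t=m_0=1/\epsilon$ and $M\le32L$.

In general, $L=\max\{1,\rho(9\Delta/\epsilon)\}$ is admissible. In case 2, the upper limit of $\log L/\log(1/\epsilon)$ is at most $\sigma$. In case 3, this ratio is $o(1/\epsilon)$. Apply Theorem 3.4. $\square$

**Examples.** The Fieller–Creasy objective in [10, §6] is bounded and has bounded derivatives, so case 1 applies. The network loss $\log(1+\exp(-w_1w_2w_3w_4))$ of [11, §2.3] has unbounded level sets and is not globally Lipschitz smooth. Its derivatives grow polynomially, so case 2 applies. The derivatives in Wedderburn's leaf blotch model [13] grow at most exponentially, so case 3 applies whenever its objective is bounded below.

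**Objectives computed by quadrature.** Suppose $F(\psi_J)-F(\theta_0)$ is available only with a guaranteed error of at most $\eta$. In step 3(a), accept when the computed difference is at most $-(\epsilon/8)s_J+\eta$. A rejected path is still faulty, which is the only property of the test used in the counting arguments. Both cost bounds therefore remain valid, and the output satisfies $F(\theta)\le F(\theta_0)+2\eta$. The accuracy $\eta$ need not shrink with $\epsilon$.

**In summary.** On lower-bounded objectives whose Lipschitz rank grows polynomially, a method can guarantee descent and attain the $O(N)$ derivative bound while its expected number of objective evaluations stays bounded as $\epsilon\to0$.

## 6. Conclusion

For randomized methods that guarantee descent and adapt to unknown $L,\Delta\ge1$ within an expected derivative budget $O(N^p)$, we determined the optimal expected number of objective evaluations for $\epsilon\le1/2$. Up to an additive constant, it is
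$$\log_{p(1+1/q)}\Big(1+\frac{\log L}{\log(1/\epsilon)}\Big).$$
The upper bound needs only an objective that is bounded below and has a locally Lipschitz $q$th derivative. The lower bound already holds for globally smooth functions of one variable.

These results concern evaluation counts. Algorithm 1 stores its path and restarts from $\theta_0$, its model subproblem can be hard for $q\ge3$, and we have not tested it numerically. Two questions remain. One is whether the same count can be combined with step lengths that adapt along the path. The other is what the optimal count is for accelerated gradient methods under a Lipschitz Hessian.
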